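# The Number of Non-Monotone Elements Needed for Computation in Nonlinear Resistive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of monotone resistors approximate exactly those continuous maps that are order-preserving and shift-equivariant. Any other map requires a non-monotone element, such as a tunnel diode. We ask how many of these are needed when monotone elements are free, and give two answers. First, for networks with a unique equilibrium, we derive an exact topological formula for the best approximation error with $k$ non-monotone elements, and show that it can be approached with a convex total co-content. For $n$ input signals and $m$ outputs, universal approximation requires exactly $\min(n,m)$ such elements. Inverting $n$ signals requires exactly $\lceil n/2\rceil$, an analog counterpart of Markov's theorem on NOT gates. Second, if several equilibria are allowed, a single non-monotone element suffices for every continuous map, with every stable equilibrium giving an accurate output. This saving has a price. With $k<d=\min(n,m)$ elements, accuracy $\epsilon$ for Lipschitz maps requires negative differential conductance over a voltage range of order $\epsilon^{1-d/k}$ in the worst case, and this order is attained.

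## 1. Introduction

Nonlinear resistive networks are studied as hardware for machine learning because they compute by settling to an equilibrium and can be trained by local rules [1, 2]. Van Waarde, Scellier and Nguyen [2] recently determined what such networks can represent when every current-voltage characteristic is increasing. The approximable maps are the continuous, order-preserving and shift-equivariant ones, also called *topical* maps. In particular, these networks can neither amplify nor invert a voltage. The authors identify this as the main limitation of their setting. They also point out that non-monotone elements may destroy convexity and create multiple equilibria.

Two ways of restoring universality are known. Scellier and Mishra [3] use two voltage-controlled voltage sources per input. Lipka-Bartosik et al. [4] use negative differential conductance, in a more general network model, to emulate the negative weights of a neural network. They also observe numerically that one such branch can produce XOR. In this paper we treat non-monotone elements as the scarce resource: *how many of them does a given map require?*

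Our first contribution concerns networks with a unique equilibrium. We prove that $k$ non-monotone elements are worth exactly $k$ continuous real measurements of the input. The best approximation error is determined by how nearly topical the target can be made on the level sets of a continuous map to $\mathbb R^k$. The characterization in [2] is the case $k=0$, and is also an ingredient of the proof. We then evaluate the count for amplification and for inversion. Inversion is the operation behind the dual-rail encoding of [1], and it turns out to cost half an element per signal.

Our second contribution concerns networks with several equilibria. Here multistability is useful: one non-monotone element is enough for any number of inputs and outputs. We determine, up to constants, the voltage range that this requires.

The question has classical relatives. Markov [5] proved that $\lceil\log_2(n+1)\rceil$ NOT gates are necessary and sufficient to invert $n$ bits, and Huffman [6] showed that one suffices when feedback is allowed. Linear synthesis with negative resistors, or with few controlled sources, was studied in [7, 8]. Our error formula is akin to the nonlinear widths of [9], where the Borsuk–Ulam theorem also supplies lower bounds. That discontinuous choices can evade such bounds is known in information-based complexity [10]. To our knowledge, the number of non-monotone elements needed by nonlinear resistive networks has not been determined before.

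Sections 2 and 3 set up the model and the problem. Section 4 proves the error formula, and Section 5 applies it to amplification and inversion. Section 6 treats multistable networks, and Section 7 concludes. Two auxiliary lemmas are proved in the appendices.

## 2. Modeling of circuits with non-monotone elements

Throughout, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the vector of ones, and $\operatorname{top}(\xi):=\max_i\xi_i$.

A *network* is a connected graph with $B$ branches and incidence matrix $D$, whose nodes are divided into input, hidden and output nodes. Parallel branches are allowed. We write the potentials as $p=(x,z)$, where $x$ contains the inputs, and denote the output entries of $z$ by $y$. Branch $e$ has voltage $v_e=(D^\top p)_e$ and current $G_e'(v_e)$, where $G_e$ is its co-content. As in [2], the current at zero voltage need not vanish.

**Assumption 1.** Each $G_e$ is coercive and twice continuously differentiable, and $G_e''>0$ outside a compact interval.

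A branch is *monotone* if $G_e''>0$ everywhere. Otherwise it is *non-monotone*, and its *window* is the smallest compact interval outside which $G_e''>0$. The length of the window is the *width* of the branch. A *$k$-network* has at most $k$ non-monotone branches.

The total co-content is
$$E(x,z):=\sum_e G_e(v_e).$$
An *equilibrium* is a point where $\nabla_zE=0$, which is Kirchhoff's current law at the non-input nodes. We call it *stable* if also $\nabla_z^2E\succeq0$. Since the graph is connected, $E(x,\cdot)$ is coercive, so every input has a stable equilibrium. Adding a multiple of $\mathbf 1$ to $p$ preserves both notions.

A network is *monostable* on a set of inputs if each of them has exactly one equilibrium. It is *convex* if the full Hessian $\nabla_p^2E$ is everywhere positive semidefinite with kernel $\mathbb R\mathbf 1$. Every $0$-network is convex, and every convex network is monostable.

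The next lemma is a form of the classical no-gain property [11]. It is proved in Appendix A.

**Lemma 1.**

i) *If $vG_e'(v)>0$ for all $e$ and all $|v|>\rho$, then every equilibrium satisfies $\|p\|\le\|x\|+B\rho$.*

ii) *Let $p,p'$ be equilibria. Let $\mathcal S$ be the set of non-monotone branches $e$ whose window meets the closed interval between $v_e$ and $v_e'$. Then*
$$\operatorname{top}(y-y')\le\operatorname{top}(x-x')+\sum_{e\in\mathcal S}|v_e-v_e'|.$$

By Assumption 1, a constant $\rho$ as in i) always exists. It remains valid when co-contents are multiplied by positive numbers. In particular, the equilibria with inputs in a compact set form a compact set, and so do the stable ones.

## 3. The problem of counting non-monotone elements

Consider networks with $n+1$ input nodes and $m$ output nodes, where $n,m\ge1$, and put
$$d:=\min(n,m).$$
By shift-equivariance we may use the last input as ground. A *target* is then any continuous map $f:\mathcal C\to\mathbb R^m$, where $\mathcal C\subseteq\mathbb R^n\times\{0\}$ is nonempty and compact.

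The *error* of a network is the maximum of $\|y-f(x)\|$ over all stable equilibria with $x\in\mathcal C$. We define $e_k(f)$ as the infimum of the error over all $k$-networks that are monostable on $\mathcal C$, and we set
$$\nu(f):=\min\{k\mid e_k(f)=0\}.$$
The failure of $f$ to be topical is measured by its *defect*
$$\Delta_f(x,x'):=\operatorname{top}(f(x)-f(x'))-\operatorname{top}(x-x').$$
We will use the following result as a building block.

**Proposition 2** ([2, Thm. 20]). *Every continuous, order-preserving map $T$ with $T(x+\alpha\mathbf 1)=T(x)+\alpha\mathbf 1$ can be approximated uniformly on compact sets by input-output maps of $0$-networks.*

The co-contents constructed in [2] are sums of exponential and linear functions, so we may take them to be smooth.

For constructions it is convenient to replace $x$ by $x-\bar x\mathbf 1$ and $f(x)$ by $f(x)-\bar x\mathbf 1$, where $\bar x$ is the mean of the entries of $x$. This preserves errors, defects, monostability and Lipschitz continuity. The input set then becomes *centered*, meaning that the entries of each of its vectors sum to zero. On a centered subset of $\mathbb R^N$,
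$$\|x-x'\|\le N\operatorname{top}(x-x'),\tag{1}$$
so every map with Lipschitz constant at most $1/N$ has nonpositive defect there.

## 4. Computational expressivity of monostable networks

**Theorem 3.** *For every target $f$ and every $k\ge0$,*
$$e_k(f)=\frac12\,\inf_u\ \max\{\Delta_f(x,x')\mid x,x'\in\mathcal C,\ u(x)=u(x')\},\tag{2}$$
*where $u$ ranges over the continuous maps $\mathcal C\to\mathbb R^k$. The value of $e_k(f)$ does not change if only convex networks are admitted.*

The right-hand side of (2) makes no reference to circuits. In a network, the role of $u$ is played by the voltages across the non-monotone branches. The last statement of the theorem shows that the loss of convexity discussed in [2] can be avoided.

**Remark 4.** The proof of the lower bound in (2) does not use the characteristics of the $k$ special branches. The bound therefore also holds when these branches are controlled voltage sources with open-circuit control ports, provided that the operating point depends continuously on $x$.

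We prepare the proof by showing how to connect networks in cascade (Section 4.1) and by constructing two kinds of stage (Section 4.2).

### 4.1 Cascades

With Section 6 in mind, we work with relations rather than maps. Let $R$ be a nonempty compact set of input-output pairs, and let $\operatorname{dom}R$ be its projection to the inputs. A network *tracks $R$ within $\eta$* if, for every stable equilibrium with $x\in\operatorname{dom}R$, the pair $(x,y)$ is within distance $\eta$ of $R$.

We call $R$ *$k$-attainable* if, for every $\eta>0$, some $k$-network tracks it within $\eta$. We add *convexly*, or *with width $w$*, if these networks can be chosen convex, or with all widths at most $w$. Output coordinates can always be discarded by declaring their nodes hidden.

Suppose that $\operatorname{dom}R=\mathcal C$ and that $\|y-f(x)\|\le\delta$ on $R$. By uniform continuity of $f$, networks that track $R$ within $\eta$ then have error at most $\delta+o(1)$ as $\eta\to0$.

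The next lemma adapts the separation of conductance scales used in [2, 3].

**Lemma 5.** *Let $R_1$ be a $k_1$-attainable set of pairs $(x,y_1)$. Let $R_2$ be a $k_2$-attainable set of pairs $((x,y_1),y_2)$ with $\operatorname{dom}R_2=R_1$. Then $R_2$, read as a set of pairs $(x,(y_1,y_2))$, is $(k_1+k_2)$-attainable. If both are attainable convexly, or both with width $w$, then so is the result.*

*Proof.* Choose a network with co-content $E_2$ that tracks $R_2$ within $\eta$. By compactness of its stable equilibria over compact input sets, there is $\eta_1>0$ such that every stable equilibrium with input within $\eta_1$ of $R_1$ has its input-output pair within $2\eta$ of $R_2$. Choose a network with co-content $E_1$ that tracks $R_1$ within $\eta_1$.

Identify the input nodes of $E_2$ with the input and output nodes of $E_1$, and scale the co-contents of $E_2$ by $\tau>0$. The total co-content is
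$$E_1(x,z_1)+\tau E_2(x,y_1,z_2).$$
Its stable equilibria satisfy
$$\nabla_{z_1}(E_1+\tau E_2)=0,\quad \nabla^2_{z_1}(E_1+\tau E_2)\succeq0,\quad \nabla_{z_2}E_2=0,\quad \nabla_{z_2}^2E_2\succeq0.$$
For $x\in\operatorname{dom}R_1$ they are bounded uniformly in $\tau$, by Lemma 1 i). Any limit of such equilibria as $\tau\to0$ is a stable equilibrium of each network separately, so its triple $(x,y_1,y_2)$ is within $2\eta$ of $R_2$. Hence the cascade tracks $R_2$ within $3\eta$ for small $\tau$.

Scaling does not change windows. If both networks are convex, the Hessian of the cascade is positive semidefinite. A vector in its kernel is constant on each of two overlapping node sets, and hence constant. ∎

### 4.2 Monotone stages and amplifier stages

**Lemma 6.** *If a map $T$ on a compact set $K$ has nonpositive defect, then its graph is $0$-attainable by networks with smooth co-contents.*

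*Proof.* The hypothesis makes $T$ nonexpansive. Define
$$\hat T_j(x):=\min_{a\in K}\big(T_j(a)+\operatorname{top}(x-a)\big).$$
This is the McShane-type formula also used in [2]. The map $\hat T$ is continuous, order-preserving and shift-equivariant, and it equals $T$ on $K$ because $\Delta_T\le0$. Now apply Proposition 2. ∎

**Lemma 7.** *Let $A>1$, and let $K$ be a compact set of inputs on which $x_j=-x_i$ for two fixed indices $i\ne j$. The graph of $x\mapsto(Ax_i,-Ax_i)$ over $K$ is convexly $1$-attainable.*

*Proof.* Introduce output nodes $a$ and $b$. Join $a$ to $i$ and $b$ to $j$ by unit conductances, and join $i$ to $j$ by a conductance $A/2$. Attach the remaining inputs to $i$ by unit conductances.

Put $\gamma:=(1-1/A)/2$. Join $a$ to $b$ by a branch whose co-content $G$ satisfies Assumption 1, has $G''\ge-\gamma$ everywhere, and equals $-\gamma v^2/2$ for $|v|\le2A\max_K|x_i|$. With
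$$s:=p_a-p_b,\qquad t:=x_i-x_j,\qquad \mu:=p_a+p_b-x_i-x_j,$$
we have the identity of quadratic forms
$$(p_a-x_i)^2+(p_b-x_j)^2-\gamma s^2+\frac A2t^2=\frac{\mu^2}2+\frac{(s-At)^2}{2A}+\frac{t^2}2 .$$
This form is a lower bound for the Hessian of the four branches involved, and it vanishes only when the four potentials agree. Hence the network is convex. For $x\in K$, the point with $\mu=0$ and $s=At$ is an equilibrium, and there $(p_a,p_b)=(Ax_i,-Ax_i)$. ∎

### 4.3 Proof of Theorem 3

Consider a $k$-network that is monostable on $\mathcal C$ and has error $\epsilon$. Its equilibrium depends continuously on $x\in\mathcal C$, because the graph of this dependence is compact. Let $u(x)\in\mathbb R^k$ list the voltages across the non-monotone branches, padded with zeros. If $u(x)=u(x')$, then Lemma 1 ii) gives $\operatorname{top}(y-y')\le\operatorname{top}(x-x')$, and so $\Delta_f(x,x')\le2\epsilon$. This proves "$\ge$" in (2).

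For the converse, center $\mathcal C$ and let $\delta$ exceed the right-hand side of (2). Then $\delta>0$, and there is a continuous $u$ such that $u(x)\neq u(x')$ on the compact set of pairs with $\Delta_f(x,x')\ge2\delta$. This property survives small uniform perturbations, so we may take $u$ polynomial. After multiplying $u$ by a large constant, we have $\|u(x)-u(x')\|\ge\|f(x)-f(x')\|$ on that set. Hence, for all $x,x'\in\mathcal C$,
$$\operatorname{top}(f(x)-f(x'))\le2\delta+\max\{\operatorname{top}(x-x'),\ \|u(x)-u(x')\|\}.\tag{3}$$

By (1), the map $(u/A,-u/A)$ has nonpositive defect for large $A$. We use Lemma 6 for this map, then Lemma 7 once for each coordinate of $u$, and connect the stages by Lemma 5. It follows that the set of vectors
$$X(x):=\big(x,\ u(x)/A,\ -u(x)/A,\ u(x),\ -u(x)\big),\qquad x\in\mathcal C,$$
is convexly $k$-attainable with input $x$. The maximum in (3) equals $\operatorname{top}(X(x)-X(x'))$. Define $T$ on $X(\mathcal C)$ by
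$$T_j(X(x)):=\delta+\min_{a\in\mathcal C}\big(f_j(a)+\operatorname{top}(X(x)-X(a))\big).$$
Taking $a=x$ gives $T_j(X(x))\le f_j(x)+\delta$, and (3) gives $T_j(X(x))\ge f_j(x)-\delta$. Since $\operatorname{top}$ is subadditive, $T$ has nonpositive defect. One more use of Lemmas 6 and 5 yields convex $k$-networks with error at most $\delta+o(1)$. ∎

## 5. On the cost of amplification and inversion

Let $\mathcal Q:=[-1,1]^n\times\{0\}$. We identify it with $[-1,1]^n$ when computing volumes.

### 5.1 Amplification and universal approximation

For a gain $g>1$, define the amplifier $f_g:\mathcal Q\to\mathbb R^m$ by
$$f_g(x):=g\,(x_1,\dots,x_d,0,\dots,0).$$

**Theorem 8.** *Every target satisfies $\nu(f)\le d$, whereas $e_k(f_g)=g-1$ for all $k<d$. Moreover, if $k<d$, then every $k$-network, monostable or not, has an equilibrium with $x\in\mathcal Q$ and $\|y-f_g(x)\|\ge g-1$.*

For monostable amplification, $d-1$ non-monotone elements are thus no better than none. This obstruction is invisible on finite data. Indeed, a finite set admits an injective map $u$ to $\mathbb R$, so Theorem 3 gives $\nu(f)\le1$ there.

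To cover networks with several equilibria, we need a Borsuk–Ulam theorem for equilibria. It is in the spirit of [12] and is proved in Appendix B.

**Lemma 9.** *Consider a $k$-network and a continuous map $\sigma$ from the sphere $\mathbb S^k$ to its input space. For some $\omega\in\mathbb S^k$, there are equilibria with inputs $\sigma(\omega)$ and $\sigma(-\omega)$ whose voltages agree on every non-monotone branch.*

*Proof of Theorem 8.* In (2), take $u(x)=(x_1,\dots,x_n)$ or $u=f$. The ground coordinate ensures that $\operatorname{top}(x-x')\ge0$, so in both cases $\Delta_f\le0$ on the level sets of $u$. Hence $\nu(f)\le d$.

For $k<d$, apply Lemma 9 with $\sigma(\omega):=(\omega/\|\omega\|,0,\dots,0)$. The two resulting equilibria satisfy $\|x-x'\|=2$ and $\|f_g(x)-f_g(x')\|=2g$. Lemma 1 ii), applied in both orders, gives $\|y-y'\|\le2$. One of them is therefore in error by at least $g-1$.

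Finally, $\Delta_{f_g}(x,x')\le(g-1)\operatorname{top}(x-x')\le2(g-1)$, so (2) gives $e_k(f_g)\le g-1$. ∎

### 5.2 Inversion

One might expect inversion also to cost one element per signal. However, a single element provides the potential $r=-A(x_1+x_2)$, and for large $A$ two linear voltage dividers then give
$$(1-\tfrac1A)x_2+\tfrac1Ar\approx-x_1,\qquad(1-\tfrac1A)x_1+\tfrac1Ar\approx-x_2 .$$
The next theorem shows that no nonlinear construction improves on this.

**Theorem 10.** *Let $0<g\le1$ and $f(x):=-g\,(x_1,\dots,x_n)$ on $\mathcal Q$. Then*
$$\left\lceil\frac n{1+1/g}\right\rceil\le\nu(f)\le\left\lceil\frac n{1+\lfloor1/g\rfloor}\right\rceil .$$
*The bounds agree whenever $1/g$ is an integer. In particular, inverting $n$ signals requires exactly $\lceil n/2\rceil$ non-monotone elements.*

For the lower bound we show that sets of small defect have thin neighborhoods, while some level set of $u$ must have a thick one. The second fact comes from Gromov's waist inequality. Below, $\gamma_n$ is the standard Gaussian measure and $B^n$ is the Euclidean unit ball.

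**Proposition 11** ([13]; see [14, Thm. 1.1]). *Let $1\le k\le n$. Every continuous map $\mathbb R^n\to\mathbb R^k$ has a level set $L$ with $\gamma_n(L+rB^n)\ge\gamma_k(rB^k)$ for all $r>0$.*

*Proof of Theorem 10.* For the upper bound, divide the signals into blocks of size at most $1+\lfloor1/g\rfloor$, and let $u$ list the block sums. If $u(x)=u(x')$, then $\xi:=x-x'$ sums to zero on each block. Thus $-\xi_i\le\lfloor1/g\rfloor\operatorname{top}(\xi)$ for all $i$, which gives $\Delta_f(x,x')\le0$.

For the lower bound, put $\alpha:=n/(1+1/g)$, and suppose that $e_k(f)=0$ for some $k<\alpha$. Let $0<\epsilon<1$. By Theorem 3, there is a continuous $u:\mathcal Q\to\mathbb R^k$ with $\Delta_f\le\epsilon$ on each level set.

As in [14], we transport Proposition 11 to the cube. Let $\Phi$ be the standard normal distribution function. Applying $2\Phi-1$ to each coordinate defines a nonexpansive map that sends $\gamma_n$ to the uniform measure on the cube. Apply Proposition 11 to the composition of $u$ with this map. We obtain a nonempty compact level set $Z$ of $u$ such that the volume $V(t)$ of $Z_t:=Z+[-t,t]^n$ satisfies
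$$V(t)\ge c\,t^k\qquad(0<t\le1),\tag{4}$$
where $c>0$ depends only on $n$ and $k$. For $k=0$, (4) holds with $Z$ equal to the cube.

Next, take two points of $Z_t$ that lie at distance $\ell>2t$ on a line parallel to the $i$-th axis. They come from points $x,x'\in Z$ with $x_i'-x_i\ge\ell-2t$ and $|x_j-x_j'|\le2t$ for $j\ne i$. Therefore
$$g(\ell-2t)-2t\le\Delta_f(x,x')\le\epsilon .$$
It follows that every axis-parallel line meets $Z_t$ in a set of diameter at most
$$\ell(t):=2(1+1/g)(t+\epsilon).$$

The set $Z_{t+h}$ is obtained from $Z_t$ by adding the segment $[-h,h]$ along each of the $n$ axes in turn. In the $i$-th step, each nonempty section parallel to the $i$-th axis has measure at most $\ell(t+h)$ and gains measure at least $2h$. By Fubini's theorem,
$$V(t+h)\ge\Big(1+\frac{2h}{\ell(t+h)}\Big)^nV(t).$$
Multiplying these inequalities over a partition of $[\epsilon,1]$ and letting its mesh tend to zero, we get
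$$\frac{V(1)}{V(\epsilon)}\ge\exp\int_\epsilon^1\frac{\alpha\,dt}{t+\epsilon}\ge(2\epsilon)^{-\alpha}.$$
Since $V(1)\le4^n$, (4) now gives $c\,\epsilon^k\le4^n(2\epsilon)^\alpha$. This fails for small $\epsilon$, because $k<\alpha$. ∎

## 6. Computational expressivity of multistable networks

Theorem 8 forces an inaccurate equilibrium when $k<d$, but it does not force that equilibrium to be stable. We now show that all inaccurate equilibria can be made into saddle points.

**Theorem 12.** *For every target $f$ and every $\epsilon>0$, there is a $1$-network with error at most $\epsilon$. It can be chosen with the following further property. For every $x\in\mathcal C$ and every positive definite capacitance matrix $P$, the solution of $P\dot z=-\nabla_zE(x,z)$ satisfies*
$$\limsup_{t\to\infty}\|y(t)-f(x)\|\le\epsilon$$
*for almost every initial state.*

The non-monotone element in our construction has the N-shaped characteristic of a tunnel diode. Its voltage moves the output along a curve through a finite list of candidate values. The input creates potential wells on this curve, and it does so only at candidates that are acceptable for that input.

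### 6.1 A selector circuit

**Lemma 13.** *Let $K_1,\dots,K_q$ be nonempty compact centered sets of inputs, let $c_1,\dots,c_q\in\mathbb R^m$, and let $w>4\sum_{j<q}\|c_{j+1}-c_j\|$. Then $\bigcup_jK_j\times\{c_j\}$ is $1$-attainable with width $w$. The networks can be chosen so that $\nabla_z^2E$ is nonsingular at every unstable equilibrium.*

*Proof.* Fix $\eta>0$ and put $K:=\bigcup_jK_j$.

*Step 1: the desired landscape.* Normalizing the functions $\max\{0,\eta-\operatorname{dist}(x,K_j)\}$ gives Lipschitz functions $t_j\ge0$ on $K$ with $\sum_jt_j=1$. Moreover, $t_j(x)>0$ only if $\operatorname{dist}(x,K_j)<\eta$.

Choose $S$ with $2\sum_{j<q}\|c_{j+1}-c_j\|<S<w/2$. In $(0,S)$ choose closed intervals $I_1<\dots<I_q$ of positive length, with the gap between $I_j$ and $I_{j+1}$ longer than $2\|c_{j+1}-c_j\|$. There are smooth functions $\psi_1,\dots,\psi_m,\varphi_1,\dots,\varphi_q$ on $\mathbb R$, all with derivatives in $[-\frac12,\frac12]$, such that

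- $\psi:=(\psi_1,\dots,\psi_m)$ equals $c_j$ on $I_j$;
- $\varphi_j'=-\frac12$ to the left of $I_j$, and $\varphi_j'=\frac12$ to the right of $I_j$.

Put $\mu:=1/(4S)$ and
$$H(x,s):=\sum_jt_j(x)\varphi_j(s)-\frac\mu2s^2 .$$
Call $(x,s)\in K\times[0,S]$ *admissible* if $s\in I_j$ and $t_j(x)>0$ for some $j$. Then
$$\partial_sH(x,0)=-\tfrac12,\qquad\partial_sH(x,S)=\tfrac14,\qquad\partial_s^2H=-\mu\ \text{ at non-admissible points}.\tag{5}$$

*Step 2: the monotone branches.* By (1), the map $(0,-\beta t_1,\dots,-\beta t_q)$ has nonpositive defect on $K$ for some $\beta>0$. Lemma 6 provides a smooth $0$-network approximating it. Call its output nodes $r,\zeta_1,\dots,\zeta_q$, denote their equilibrium potentials by $r^*(x),\zeta_j^*(x)$, and put $\tilde t_j:=(r^*-\zeta_j^*)/\beta$.

Let $\tilde H$ be $H$ with $\tilde t_j$ in place of $t_j$. We choose the approximation so accurate that $|r^*|\le\eta/2$ on $K$, and that the three strict signs in (5) hold for $\tilde H$ with a uniform margin.

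Add two nodes $a$ and $b$. For each of the $M:=1+m+q$ entries $\chi$ of the list $(0,\psi_1,\dots,\psi_m,\varphi_1,\dots,\varphi_q)$, add a path of two branches from $a$ to $b$, whose middle node has potential $z_\chi$. For the first entry the middle node is $r$, and the other middle nodes are new. The co-contents $A_\chi(p_a-z_\chi)$ and $B_\chi(z_\chi-p_b)$ of the two branches are defined by
$$A_\chi'(s-\chi(s))=s,\qquad B_\chi'(s+\chi(s))=s\qquad(s\in\mathbb R).$$
They are smooth, with second derivatives in $[\frac23,2]$, so the branches are monotone.

Write $p_a=c+s$ and $p_b=c-s$. The co-content of a path is minimized at $z_\chi=c+\chi(s)$, where both currents equal $s$. The derivative of this minimum with respect to $s$ is $s(1-\chi')+s(1+\chi')=2s$. The minimum is therefore $s^2$ plus a constant.

Finally, join the middle node of the path $\varphi_j$ to $\zeta_j$ by a linear conductance $\tau$, for each $j$. The outputs of the whole network are the middle nodes of the paths $\psi_1,\dots,\psi_m$.

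*Step 3: reduction to one variable.* Use coordinates $z=(s,\hat z)$, where $\hat z$ consists of $c$ and the potentials of the non-input nodes other than $a$ and $b$. For every $\tau\ge0$, the branches built so far form a connected $0$-network. Its co-content therefore has a unique critical point $\hat z_\tau(x,s)$ in $\hat z$, which is a nondegenerate minimum. By the implicit function theorem, this point is smooth in $(\tau,x,s)$ up to $\tau=0$. The minimum value $W_\tau(x,s)$ is smooth, and it is convex in $s$.

At $\tau=0$ the paths meet the rest of the network only at $r$. All parts can then be minimized simultaneously, by taking $c=r^*(x)$ and $z_\chi=r^*(x)+\chi(s)$. Thus $W_0(x,s)-Ms^2$ does not depend on $s$, and
$$\partial_\tau W_\tau(x,s)\big|_{\tau=0}=\frac12\sum_j\big(\varphi_j(s)+\beta\tilde t_j(x)\big)^2 .$$

*Step 4: the non-monotone branch.* Join $a$ to $b$ by a branch with co-content $G$. Its voltage is $2s$, and for $0\le s\le S$ we define
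$$G(2s):=-Ms^2-\frac\tau2\Big(\sum_j\varphi_j(s)^2+\beta\mu s^2\Big).$$
Put $U(x,s):=W_\tau(x,s)+G(2s)$. By Step 3, for $i=1,2$,
$$\frac{\partial_s^iU}{\beta\tau}\to\partial_s^i\tilde H\qquad\text{uniformly on }K\times[0,S]\text{ as }\tau\to0 .$$
Fix $\tau>0$ so small that, for all $x\in K$,
$$\partial_sU(x,0)<0<\partial_sU(x,S),\qquad\partial_s^2U<0\ \text{ at non-admissible points}.\tag{6}$$
We also require that $G''<0$ on $[0,2S]$, and that the output entries of $\hat z_\tau(x,s)$ are within $\eta$ of $\psi(s)$ on $K\times[0,S]$.

Extend $G$ to $\mathbb R$ by letting $G''$ rise linearly to $1$ over an interval of length $\kappa$ on each side of $[0,2S]$, and equal $1$ beyond. Then Assumption 1 holds, and the width is at most $2S+2\kappa\le w$ for small $\kappa$. Since $\partial_sW_\tau$ is nondecreasing in $s$,
$$\partial_sU(x,s)\ge\partial_sU(x,S)-2\kappa|G''(2S)|\qquad(s\ge S).$$
For small $\kappa$, the right-hand side is positive for all $x\in K$. In the same way, $\partial_sU<0$ for $s\le0$.

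*Step 5: the equilibria.* The equilibria of the complete network are the points $(s,\hat z_\tau(x,s))$ with $\partial_sU=0$. At such a point, the $\hat z$-block of the Hessian is positive definite, and its Schur complement is $\partial_s^2U$. An equilibrium is therefore stable exactly when $\partial_s^2U\ge0$, and otherwise its Hessian is nonsingular.

For $x\in K$, every equilibrium has $s\in(0,S)$, and by (6) every stable one is admissible. For some $j$ it then satisfies $\operatorname{dist}(x,K_j)<\eta$ and $\|y-c_j\|\le\eta$. ∎

*Proof of Theorem 12.* Center $\mathcal C$, and write it as a finite union of compact sets $K_j$ on which $f$ is within $\epsilon/2$ of a constant $c_j$. Lemma 13 gives a $1$-network with error at most $\epsilon$.

Along a solution of the differential equation, the coercive function $E(x,\cdot)$ decreases strictly except at equilibria. The limit set of the solution is thus a nonempty, compact and connected set of equilibria. The unstable equilibria are nondegenerate, so they are isolated and at most countable. If the limit set contains one of them, the solution converges to it.

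Each unstable equilibrium is hyperbolic with an expanding direction, so its stable manifold has measure zero. For almost every initial state, the limit set therefore consists of stable equilibria. ∎

### 6.2 The price of using fewer elements

The window in Lemma 13 grows with the length of the curve of candidates. The following theorem shows that such growth is unavoidable, and gives its exact order for each number of elements.

**Theorem 14.** *Let $1\le k<d$.*

i) *For every Lipschitz target there is a constant $b$ such that, for each $\epsilon\in(0,1]$, some $k$-network with all widths at most $b\,\epsilon^{1-d/k}$ has error at most $\epsilon$.*

ii) *Let $w\ge0$ and $\epsilon>0$. If a $k$-network with all widths at most $w$ has error at most $\epsilon$ for the amplifier $f_g$, then*
$$w\ge\Big(\frac{2(g-1)}{k+3}\Big)^{d/k}\epsilon^{1-d/k}-3\epsilon .$$

*Proof.* For i), center $\mathcal C$ and write $f=\Gamma\circ u$, where $u:\mathcal C\to[0,1]^d$ is continuous and $\Gamma:\mathbb R^d\to\mathbb R^m$ has Lipschitz constant $L\ge1$. If $d=m$, take for $u$ an affine rescaling of $f$. If $d=n$, take affine coordinates for $u$, and extend $f\circ u^{-1}$ coordinatewise to a Lipschitz map.

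Let $J\ge1$ be minimal such that $h:=2^{-kJ}\le\epsilon/(2L)$. Then $h\ge2^{-k}\epsilon/(2L)$. As in classical space-filling constructions, we distribute the binary digits among $k$ sets:
$$\Lambda_l:=\Big\{\sum_{j=0}^{J-1}2^{-(jk+l)}b_j\ \Big|\ b_j\in\{0,1\}^d\Big\},\qquad l=1,\dots,k.$$
Their sum is the grid $h\mathbb Z^d\cap[0,1)^d$.

List $\Lambda_l$ in lexicographic order of $(b_0,\dots,b_{J-1})$. At most $2^{d(j+1)}$ consecutive pairs first differ at position $j$, and each such pair is at distance at most $2^{-jk}$. The total length of the list is therefore at most
$$2^d\sum_{j<J}2^{(d-k)j}\le2^dh^{1-d/k}.\tag{7}$$

Let $\mathcal T$ be the compact set of all $(x,\lambda_1,\dots,\lambda_k)\in\mathcal C\times\prod_l\Lambda_l$ with $\|u(x)-\sum_l\lambda_l\|\le h$. Put $\hat\lambda:=kL(\lambda,-\lambda)$ and
$$R_l:=\{(x,\hat\lambda_1,\dots,\hat\lambda_l)\mid(x,\lambda_1,\dots,\lambda_k)\in\mathcal T\}.$$
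Then $R_0=\mathcal C$, and every $R_l$ is centered. Read as a relation with output $\hat\lambda_l$, the set $R_l$ has domain $R_{l-1}$ and is of the form treated in Lemma 13. By (7), it is $1$-attainable with width $w:=5kL\,2^dh^{1-d/k}$.

On $R_k$, the map with value $\Gamma(\sum_l\lambda_l)$ has nonpositive defect, because
$$\Big\|\Gamma\Big(\sum_l\lambda_l\Big)-\Gamma\Big(\sum_l\lambda_l'\Big)\Big\|\le kL\max_l\|\lambda_l-\lambda_l'\|=\max_l\operatorname{top}(\hat\lambda_l-\hat\lambda_l').$$
Its value is within $Lh\le\epsilon/2$ of $f(x)$. Lemmas 5 and 6 now give a $k$-network with widths at most $w$ and error at most $\epsilon$. The lower bound on $h$ completes the proof of i).

For ii), take a grid of spacing $\delta:=(k+3)\epsilon/(g-1)$ in $[-1,1]^d\times\{0\}^{n+1-d}$ with at least $(2/\delta)^d$ points. Choose one stable equilibrium for each point. For every non-monotone branch, divide the voltage axis into the two rays outside its window and at most $w/\epsilon+1$ intervals of length at most $\epsilon$.

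Suppose that two distinct grid points $x,x'$ give voltages in the same piece for every such branch. Lemma 1 ii) then gives $\|y-y'\|\le\|x-x'\|+k\epsilon$, while accuracy gives $\|y-y'\|\ge g\|x-x'\|-2\epsilon$. Hence $(g-1)\|x-x'\|\le(k+2)\epsilon$, contrary to the choice of $\delta$. We conclude that $(w/\epsilon+3)^k\ge(2/\delta)^d$, which is the stated bound. ∎

## 7. Conclusions and discussion

We have determined how the expressivity of a resistive network depends on its number of non-monotone elements. With a unique equilibrium, each element provides one continuous real measurement of the input (Thm. 3). Universality then takes $\min(n,m)$ elements (Thm. 8), and inversion takes $\lceil n/2\rceil$ (Thm. 10). With several equilibria, one element is enough (Thm. 12), but the missing elements are paid for in voltage range (Thm. 14).

The convex networks of Theorem 3 are compatible with the contrastive learning rule of [2]. If the non-monotone branches are held fixed and the others are multiplied by trainable parameters $\theta_e\ge1$, the network stays convex. The free and clamped states therefore remain unique. We have not studied whether the multistable networks of Section 6 can be trained by a local rule.

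As in [2], our constructions tailor the characteristics to the target, and they bound neither the number of monotone branches nor the ratios between conductances. Two counting questions also remain open. The first is to close the gap in Theorem 10 when $1/g$ is not an integer. The second is whether a linear target on the cube always admits a linear map $u$ that attains $\nu(f)$, as it does in each case determined here.

## Appendix A: Proof of Lemma 1

Let $q$ be a vector of node values with input part $q_I$, and put $v=D^\top q$. Let $i$ be a vector of branch values such that $Di$ vanishes at the non-input nodes. Suppose that $\mathcal S$ contains every branch with $v_e\ne0$ and $v_ei_e\le0$. We claim that
$$\operatorname{top}(q)\le\operatorname{top}(q_I)+\sum_{e\in\mathcal S}|v_e|.\tag{8}$$

If (8) fails, there is a level $c\in(\operatorname{top}(q_I),\operatorname{top}(q))$ outside all closed intervals spanned by the end values of branches in $\mathcal S$. The set $\mathcal A$ of nodes with $q_a>c$ is nonempty and contains no input. By connectedness, some branches have exactly one end in $\mathcal A$. None of them lies in $\mathcal S$, so each has $v_ei_e>0$. On these branches $(D^\top\mathbf 1_{\mathcal A})_e$ is the sign of $v_e$, and on all others it is zero. Hence $\mathbf 1_{\mathcal A}^\top Di>0$, a contradiction.

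For i), apply (8) to $\pm p$ and the corresponding currents, with $\mathcal S=\{e\mid|v_e|\le\rho\}$. For ii), apply it to the differences of the potentials and currents of the two equilibria. This is allowed because, for $e\notin\mathcal S$, the function $G_e'$ is strictly increasing between $v_e$ and $v_e'$. ∎

## Appendix B: Proof of Lemma 9

We adapt the homotopy proof of the Borsuk–Ulam theorem [15, Sec. 2.2]. Let $F$ be the number of non-input nodes, and let $u(x,z)\in\mathbb R^k$ list the voltages across the non-monotone branches, padded with zeros. For $t\in[0,1]$, let $E_t$ be the total co-content obtained by replacing each $G_e(v)$ with $(1-t)G_e(v)+tv^2/2$. On $\mathbb S^k\times\mathbb R^F\times\mathbb R^F$ define
$$\Psi_t(\omega,z,z'):=\begin{bmatrix}\nabla_zE_t\big((1-t)\sigma(\omega),z\big)\\ \nabla_zE_t\big((1-t)\sigma(-\omega),z'\big)\\ (1-t)\big(u(\sigma(\omega),z)-u(\sigma(-\omega),z')\big)+t\,(\omega_1,\dots,\omega_k)\end{bmatrix}.$$
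We must show that $\Psi_0$ has a zero. One constant $\rho$ in Lemma 1 i) works for all $t$, so the zeros of the homotopy form a compact set.

The involution $(\omega,z,z')\mapsto(-\omega,z',z)$ has no fixed points. It exchanges the first two blocks of $\Psi_t$ and changes the sign of the third. Thus each $\Psi_t$ is a section of the same vector bundle of rank $k+2F$ over the quotient manifold, which also has dimension $k+2F$.

At $t=1$, the first two blocks are $Lz$ and $Lz'$, where $L$ is the principal submatrix of $DD^\top$ on the non-input nodes. This matrix is invertible by connectedness. Hence $\Psi_1$ has exactly one zero on the quotient, given by $z=z'=0$ and $\omega=\pm(0,\dots,0,1)$, and this zero is nondegenerate.

Suppose that $\Psi_0$ has no zero. Approximate the homotopy by a smooth one that is transverse to the zero section, is unchanged at $t=1$, and has no zeros at $t=0$ or outside a compact set. Its zero set is a compact one-dimensional manifold with exactly one boundary point, which is impossible. ∎
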